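\documentclass{article}
\usepackage{amsmath,amssymb,theorem,a4}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{corol}[defi]{Corollary}
\newtheorem{examp}[defi]{Example}
\newtheorem{quest}[defi]{Question}
\newenvironment{prf}{\noindent\textbf{Proof:}\;}{\hfill$\square$\par\medskip}
\DeclareMathOperator{\whd}{whd}
\DeclareMathOperator{\wid}{wid}
\DeclareMathOperator{\ew}{ew}
\DeclareMathOperator{\sems}{ss}
\DeclareMathOperator{\bs}{bs}
\DeclareMathOperator{\tot}{tot}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\con}{con}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mc}{\mathcal}
\newcommand{\ol}{\overline}
\newcommand{\sse}{\subseteq}
\newcommand{\epa}{\langle\rangle}
\newcommand{\pao}[2]{\langle #1\to #2\rangle}

\begin{document}

\title{Asymmetric width and space lower bounds\\ for bounded-depth Frege systems}
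\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beyersdorff and Kullmann showed that the asymmetric resolution width $w$ of an unsatisfiable clause-set is a lower bound on its semantic clause space. We extend the connection between width and space from clauses to formulas of any fixed depth.

The main result concerns Frege systems, given by finitely many sound rule schemes, and total space, the number of literal occurrences in memory. For every fixed system and fixed depth, refutations need total space $\omega(w)$, whatever their length. The bound is $\Omega(w^{4/3})$ at depth $2$ and $\Omega(w\log w/\log\log w)$ at depth $3$; at greater depths the factor gained over $w$ grows very slowly. In particular, explicit $3$-CNFs need total space superlinear in their size at every fixed depth.

We also prove the conjecture of Beyersdorff and Kullmann that semantic space is at least $w+1$, and we halve the leading constant in the quadratic bound of Galesi, Ko{\l}odziejczyk and Thapen on width in terms of monomial space.
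\end{abstract}

\tableofcontents

\section{Introduction}

Width is the usual route to space lower bounds for resolution. Atserias and Dalmau \cite{AD} proved that refutations which keep few clauses in memory can be replaced by narrow ones, up to an additive term for the length of the input clauses. Beyersdorff and Kullmann removed this term by using asymmetric width. Their main inequality \cite[Theorem 6.4]{BK} is
\begin{equation}\label{eq:BK}
  \whd(F)\le\sems(F),
\end{equation}
and they conjectured that it is always strict \cite[Conjecture 6.8]{BK}.

This report asks what width says about space when the memory may hold more complicated objects than clauses. The following measures of an unsatisfiable clause-set $F$ are involved.
\begin{description}
\item[Width] (of resolution refutations)
  \begin{itemize}
  \item \textbf{symmetric width} $\wid(F)$ bounds the length of all clauses;
  \item \textbf{asymmetric width} $\whd(F)$ bounds the length of one parent in each step.
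  \end{itemize}
\item[Space] (with no restriction on the number of steps)
  \begin{itemize}
  \item \textbf{semantic space} $\sems(F)$ counts clauses, the memory being their conjunction;
  \item \textbf{boolean space} $\bs(F)$ counts clauses, the memory being any boolean function of them;
  \item \textbf{total space} $\tot_d(F)$ counts literal occurrences, the memory being a set of lines of a depth-$d$ Frege refutation.
  \end{itemize}
\end{description}

\subsection{Relations between width and space}

Filmus et al.\ \cite{FLMNV} gave a syntactic proof of the theorem of \cite{AD}, which also covers lines that are DNFs with short terms. Bonacina \cite{Bo}, working with asymmetric width, showed that total space in resolution is at least quadratic in width. Galesi, Ko{\l}odziejczyk and Thapen \cite{GKT} showed that a polynomial calculus refutation in monomial space $s$ implies $\wid(F)\le s^2-s+q$, where $q$ is the maximal clause length of $F$. Their method handles arbitrary boolean functions of the monomials, and gives a new proof of Bonacina's theorem. The papers \cite{Bo,GKT} are the closest to ours.

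At the other end, Frege systems of unrestricted depth always have refutations in total space linear in the size of the input \cite{ABRW}. So the superlinear dependence on width disappears somewhere between clauses and general formulas. We show that it persists at every fixed depth.

Space bounds for lines with short terms are proved in \cite{EGM,BN}. Equivalences up to polynomials and logarithmic factors are known between total space and resolution depth \cite{Ra}, and between a space measure for depth-$2$ Frege and width \cite{PR}. These results give no lower bound exceeding the size of the input. To our knowledge, no such bound on total space was known for Frege refutations of depth $2$ or more and unrestricted length.

\subsection{Layered lists}

We describe a memory state by layers of partial assignments, ordered by priority. An interval argument, which we abstract from \cite{GKT}, locates a step of the refutation at which the memory turns from true to false. It pays for just one assignment per layer.

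The new part is the construction of cheap lists. For a few formulas of bounded depth and total size $S$ we obtain lists of cost $o(S)$. The difficulty is that a gate can have children of all sizes. A small child can be evaluated explicitly, but its assignment must then be repeated in many layers, while opening up the large children creates more layers. We resolve this by letting the boundary between small and large depend on the number of gates already satisfied.

\subsection{Overview on results}

Let $w:=\whd(F)$. The constants hidden in $\Omega$ depend only on the Frege system and the depth.
\begin{enumerate}
\item Theorem \ref{thm:alld} (the main result): $\tot_d(F)=\Omega(w\cdot\lambda_d(w))$ for every fixed $d\ge3$, with explicit functions $\lambda_d$ tending to infinity. Here $\lambda_3(w)=\Theta(\log w/\log\log w)$ and $\lambda_4(w)=\Theta(\log^*w)$.
\item Theorem \ref{thm:two}: $\tot_2(F)=\Omega(w^{4/3})$. The exponent can not be raised above $3/2$ (Example \ref{exp:upper}).
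\item Theorem \ref{thm:ss}: $w+1\le\sems(F)$, the conjectured and optimal form of \eqref{eq:BK}.
\item Theorem \ref{thm:bs}: $w\le\frac12s(s+3)+4$ for $s=\bs(F)$, and $\wid(F)\le\frac12s(s+3)+q+3$.
\item Corollary \ref{cor:tseitin}: superlinear total space for Tseitin clause-sets at every fixed depth.
\end{enumerate}
We do not claim that the bounds on total space are tight.

\section{Preliminaries}

\subsection{Clause-sets}

The notation follows \cite{BK}. A clause is a finite set of literals without a complementary pair, and $\bot$ is the empty clause. A clause-set $F$ has $c(F)$ clauses and $n(F)$ variables. \emph{Throughout, $F$ is unsatisfiable.}

A partial assignment $\varphi$ has a finite domain $\var(\varphi)$ of size $n(\varphi)$. The empty one is $\epa$, and $\pao x1$ just makes the literal $x$ true. A clause is \emph{satisfied} by $\varphi$ if some literal is set to $1$, and \emph{falsified} if all are set to $0$.

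\subsection{Resolution}

Two clauses which clash in exactly one variable have a resolvent, obtained from their union by deleting the clashing pair. The symmetric width $\wid(F)$ is the least $k$ such that $\bot$ can be derived from $F$ using only clauses of length at most $k$. A step of \emph{$k$-resolution} has at least one parent of length at most $k$. The asymmetric width $\whd(F)$ is the least $k$ such that $k$-resolution derives $\bot$ from $F$.

\subsection{Formulas and Frege systems}

A \textbf{formula} is a literal, or is $\bigvee X$ or $\bigwedge X$ for a finite set $X$ of formulas, where $|X|\ne1$ and no member of $X$ has the same top connective. The constants are $\bot=\bigvee\emptyset$ and $\top=\bigwedge\emptyset$. Clauses are regarded as formulas, and a \emph{term} is a literal or a conjunction of literals.

Let $\dis(A):=X$ if $A=\bigvee X$, and $\dis(A):=\{A\}$ otherwise. Then $A\vee B$ is the formula with $\dis(A\vee B)=\dis(A)\cup\dis(B)$. Dually we define $\con(A)$ and $A\wedge B$, while $\neg A$ is given by De Morgan's laws.

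The \emph{size} $\ell(A)$ is the number of literal occurrences, and for a set $M$ of formulas $\ell(M):=\sum_{A\in M}\ell(A)$. The \emph{depth} is the maximal nesting of connectives. Thus clauses have depth at most $1$, and DNFs and CNFs have depth at most $2$.

\begin{defi}
A \textbf{pattern} is built from placeholders and $\bot,\top$ by $\neg$ and binary $\vee,\wedge$. A \textbf{rule} $Q_1,\dots,Q_j\,/\,Q_0$, $j\ge0$, consists of patterns such that $Q_1,\dots,Q_j$ logically imply $Q_0$. Its \textbf{instances} arise by substituting formulas for the placeholders. A \textbf{Frege system} is a finite set of rules.
\end{defi}
We fix a Frege system, and let $\rho\ge1$ bound the number of sub-patterns in each of its rules.

Remarks:
\begin{enumerate}
\item Completeness of the system plays no role for the lower bounds.
\item Derivations written with binary connectives and explicit negations are covered. Passing to our normal form preserves rule instances and does not increase size, and bounded alternation becomes bounded depth.
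\item The rules of DNF-resolution (cut on a term, $\wedge$-introduction, $\wedge$-elimination, weakening) are rules in this sense.
\end{enumerate}

\section{Space complexity}

The first two measures go back to \cite{ABRW}; for semantic space we use the version of \cite{BK}.

\begin{defi}
The \textbf{semantic space} $\sems(F)$ is the least $s$ for which there are clause-sets $F_1,\dots,F_p$ with $c(F_i)\le s$, where $F_1$ is empty, $F_p$ is unsatisfiable, and for each $i<p$ either $F_i\models F_{i+1}$, or $F_{i+1}=F_i\cup\{C\}$ with $C\in F$.
\end{defi}

\begin{defi}\label{def:bs}
The \textbf{boolean space} $\bs(F)$ is the least $s$ for which there are boolean functions $f_1=1,f_2,\dots,f_p=0$ such that:
\begin{enumerate}
\item each $f_i$ has the form $h(D_1,\dots,D_{s'})$, with $s'\le s$ clauses $D_j$ and an arbitrary $h:\{0,1\}^{s'}\to\{0,1\}$;
\item for each $i<p$ there is $C\in F$ with $f_i\wedge C\models f_{i+1}$.
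\end{enumerate}
\end{defi}
A monomial is the negation of a clause. So $\bs(F)$ is at most the monomial space of $F$ in polynomial calculus, over any field and with variables for both signs of literals.

\begin{defi}
A \textbf{Frege refutation} of $F$ is a sequence $M_1,\dots,M_p$ of finite sets of formulas (``lines'') with $M_1=\emptyset$ and $\bot\in M_p$, such that always $M_{i+1}\sse M_i\cup\{A\}$, where $A\in F$ or $A$ is the conclusion of a rule instance with premises in $M_i$. The \textbf{total space} $\tot_d(F)$ is the minimum of $\max_i\ell(M_i)$ over the refutations whose lines have depth at most $d$ (and $\infty$ if there is none).
\end{defi}

\begin{examp}\label{exp:upper}
Suppose the system has the axiom $\top$, weakening, the cut $P\vee Q,\,R\vee\neg Q\,/\,P\vee R$, and the splitting rule $P\vee Q\,/\,P\vee(Q\wedge R)\vee(Q\wedge\neg R)$. Then exhaustive search, as in \cite{ABRW}, gives $\tot_2(F)=O(n^{3/2})$ for $n=n(F)$.

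Partition the variables into $b=\lceil\sqrt n\rceil$ blocks of size at most $b$. We derive any clause $C$ whose variables are those of the first $j$ blocks. For $j=b$ we weaken an axiom. For $j<b$ we keep one line $C\vee T_1\vee\dots\vee T_i$, initially $C\vee\top$. If $T_i$ misses a variable of block $j+1$, we split it on the first such variable. Otherwise we derive $C\vee\neg T_i$ recursively and cut $T_i$ away. This ends with $C$. There are never more than $b+1$ terms $T_i$, so each level of the recursion occupies space $O(n)$.

The clause-set $A_n$ of all $2^n$ clauses of length $n$ over $n$ variables has $\whd(A_n)=n$ \cite{BK}. So no lower bound on $\tot_2$ for all systems can grow faster than $\whd^{3/2}$.
\end{examp}

\section{Width-hardness}

\subsection{Sets of partial assignments}

The next notion is essentially the extended dynamic satisfiability of \cite{GT}, which combines conditions from \cite{AD,EGM}.

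\begin{defi}
A non-empty set $\PP$ of partial assignments, closed under subsets, is \textbf{$k$-extendible for $F$} if the following holds. For all $\alpha\in\PP$ with $n(\alpha)<k$, and every $C$ which is a clause of $F$ or a pair $\{v,\ol v\}$ for any variable $v$, there is $x\in C$ with $\alpha\cup\pao x1\in\PP$. The largest $k$ for which such a set exists is denoted by $\ew(F)$.
\end{defi}
We have $0\le\ew(F)\le n(F)$. The following lemma is the argument behind the consistency characterisation in \cite[Section 5]{BK}, in the form we need.

\begin{lem}\label{lem:sat}
Let $\whd(F)>k$, let $F^*$ be the closure of $F$ under $k$-resolution, and let $\PP$ consist of the partial assignments falsifying no clause of $F^*$. Call $\varphi\in\PP$ \textbf{saturated} if it can not be extended within $\PP$ to a further variable of $F$. If $\varphi$ is saturated and does not set the literal $x$ to $0$, then every $\psi\sse\varphi\cup\pao x1$ with $n(\psi)\le k$ is in $\PP$.
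\end{lem}
\begin{prf}
Suppose $\psi$ falsifies $E\in F^*$. Then $|E|\le k$. As $\varphi$ does not falsify $E$, we have $\ol x\in E$, and $x$ is not assigned by $\varphi$. By saturation $\varphi\cup\pao x0$ falsifies some $D\in F^*$, and $x\in D$. All other literals of $D$ and $E$ are false under $\varphi$. So their resolvent exists, lies in $F^*$, and is falsified by $\varphi$, a contradiction.
\end{prf}
This $\PP$ contains $\epa$ and is closed under subsets, and each of its members has a saturated extension.

\begin{lem}\label{lem:ew}
We have $\whd(F)\le\ew(F)+1$. If all clauses of $F$ have length at most $q$, then $\wid(F)\le\ew(F)+q$.
\end{lem}
\begin{prf}
For $\whd(F)>k$ take $\PP$ from Lemma \ref{lem:sat}. Given $\alpha$ and $C$, extend $\alpha$ to a saturated $\varphi$. Some $x\in C$ is not set to $0$ by $\varphi$, and thus $\alpha\cup\pao x1\in\PP$. So $\PP$ is $k$-extendible.

Now let $k:=\wid(F)-q\ge1$, and let $\PP$ consist of the assignments falsifying no clause derivable in width $k+q-1$. Any $\alpha\in\PP$ with $n(\alpha)\le k+q-1$ can be extended within $\PP$ to any further variable. Otherwise the two extensions would falsify derivable clauses, whose resolvent is falsified by $\alpha$ and has length at most $n(\alpha)$. So for $n(\alpha)<k$ and $C\in F$ we can extend $\alpha$ to all variables of $C$, and the extension satisfies $C$.
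\end{prf}

\subsection{Semantic space}

\begin{thm}\label{thm:ss}
$\whd(F)+1\le\sems(F)$.
\end{thm}
\begin{prf}
Let $F_1,\dots,F_p$ attain $\sems(F)=k+1$, assume $\whd(F)>k$, and take $\PP$ from Lemma \ref{lem:sat}. We show that each $F_i$ is satisfied by some partial assignment $\theta$ of the form $\varphi$ or $\varphi\cup\pao x1$, with $\varphi$ saturated. For $i=p$ this is a contradiction.

The claim is clear for $i=1$, and if $F_i\models F_{i+1}$ we keep $\theta$. Otherwise $F_{i+1}=F_i\cup\{C\}$ with $C\in F\setminus F_i$, so $c(F_i)\le k$. Some $\psi\sse\theta$ with $n(\psi)\le k$ satisfies $F_i$, and $\psi\in\PP$ by Lemma \ref{lem:sat}. Extend $\psi$ to a saturated $\varphi'$, and choose $x'\in C$ not set to $0$ by $\varphi'$. Then $\varphi'\cup\pao{x'}1$ satisfies $F_{i+1}$.
\end{prf}
Remarks:
\begin{enumerate}
\item Equality holds for $A_n$, since $\sems(A_n)=n+1$ \cite{BK}.
\item A similar saving for symmetric width is obtained in \cite{FLMNV} by reordering downloads and erasures.
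\end{enumerate}

\section{Layered lists}

From now on $\PP$ is a non-empty set of partial assignments closed under subsets. We say that $\alpha\in\PP$ \textbf{admits} $\psi$ if $\alpha\cup\psi$ is a partial assignment belonging to $\PP$. Equivalently, some member of $\PP$ contains both $\alpha$ and $\psi$. Extensions of $\alpha$ are taken within $\PP$, unless they are total assignments.

\subsection{Locating a critical step}

\begin{defi}
A \textbf{list} with \textbf{widths} $w_1,\dots,w_r\ge0$ is a sequence of \textbf{layers} $L_1,\dots,L_r$. Each $L_j$ is a set of \textbf{entries}, which are partial assignments $\psi$ with $n(\psi)\le w_j$, each carrying a label. Some entry must be $\epa$.
\begin{itemize}
\item The \textbf{weight} of the list is $w_1+\dots+w_r$.
\item The list has \textbf{colours} $b_1,\dots,b_r\in\{0,1\}$ if all labels in $L_j$ equal $b_j$.
\item An assignment $\alpha\in\PP$ \textbf{settles} the list at the entry $\psi$ of $L_j$, and with the label of that entry, if $\psi\sse\alpha$ and $\alpha$ admits no entry of $L_1,\dots,L_{j-1}$.
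\end{itemize}
\end{defi}
If $\alpha$ settles a list at some entry, then so do all its extensions. The next lemma is the interval argument of \cite{GKT}, separated from monomials. Giving each layer a single colour lets us pay for it once rather than twice.

\begin{lem}\label{lem:interval}
Let $\mc L^1,\dots,\mc L^p$, $p\ge2$, be lists with the same widths and colours, of weight $W$. Suppose $\epa$ settles $\mc L^1$ with $1$ and $\mc L^p$ with $0$. Then there are $i<p$ and $\alpha\in\PP$ with $n(\alpha)\le W$, such that $\alpha$ settles $\mc L^i$ with $1$ and $\mc L^{i+1}$ with $0$.
\end{lem}
\begin{prf}
After round $j$ we have $\alpha\in\PP$ with $n(\alpha)\le w_1+\dots+w_j$, and indices $e<e'$, such that
\begin{enumerate}
\item $\alpha$ settles $\mc L^e$ with $1$ and $\mc L^{e'}$ with $0$;
\item for $e<i<e'$, $\alpha$ admits no entry of the first $j$ layers of $\mc L^i$.
\end{enumerate}
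For $j=0$ take $\alpha=\epa$, $e=1$, $e'=p$.

In round $j\ge1$ let $I$ be the set of $i$ with $e<i<e'$ for which $\alpha$ admits an entry of layer $j$ of $\mc L^i$. If $I=\emptyset$, change nothing. Otherwise put $i:=\max I$ and $e:=i$ in case $b_j=1$, and $i:=\min I$ and $e':=i$ in case $b_j=0$. Add to $\alpha$ an admitted entry of layer $j$ of $\mc L^i$. The new $\alpha$ settles $\mc L^i$ with $b_j$, by Condition 2 for $j-1$. No member of $I$ is left strictly between $e$ and $e'$, so Condition 2 holds for $j$.

The entry $\epa$ is always admitted, so after the last round $e'=e+1$.
\end{prf}

\subsection{Boolean space}

\begin{thm}\label{thm:bs}
For $s:=\bs(F)$ and $W:=\frac12s(s+3)$ we have $\ew(F)\le W+3$. Hence $\whd(F)\le W+4$, and $\wid(F)\le W+q+3$ if the clauses of $F$ have length at most $q$.
\end{thm}
\begin{prf}
Suppose $\PP$ is $(W+4)$-extendible. For $f=h(D_1,\dots,D_{s'})$ we define layers $L_0,\dots,L_{s+1}$, where $L_j$ has colour $j\bmod2$. For $Z\sse\{1,\dots,s'\}$ let $h(Z)$ be the value of $h$ at the characteristic vector of $Z$. Every $\psi$ with $n(\psi)\le|Z|$ which satisfies the clauses indexed by $Z$ gives an entry with label $h(Z)$. It is placed in whichever of $L_{s-|Z|}$ and $L_{s-|Z|+1}$ has this colour. The widths are $s,s,s-1,\dots,1,0$, so the weight is $W$.

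Let $\alpha$ settle this list at an entry made from $Z$. Let $\beta$ extend $\alpha$, and let $Z'\supseteq Z$ index the clauses satisfied by $\beta$. Then
\begin{equation}\label{eq:Z}
  |Z'|\le|Z|+1\quad\text{and}\quad h(Z')=h(Z).
\end{equation}
Indeed, $\beta$ contains an entry made from $Z'$, and this entry can not lie in an earlier layer. That excludes $|Z'|\ge|Z|+2$. For $|Z'|=|Z|+1$ it does not lie in a later layer either, so it has the same colour.

Take $f_1,\dots,f_p$ as in Definition \ref{def:bs}, with $f_1$ and $f_p$ written without clauses. Lemma \ref{lem:interval} yields $\alpha$ and $i$. Let $f_i\wedge C\models f_{i+1}$ with $C\in F$. Extend $\alpha$ by a literal of $C$. Then, as long as possible, extend by a literal satisfying a further clause of $f_i$ or $f_{i+1}$. By \eqref{eq:Z} this happens at most twice, so the result $\beta$ has $n(\beta)\le W+3$.

For no literal $x$ of the clauses still unsatisfied does $\beta$ admit $\pao x1$. By extendibility, no two of these literals are complementary. So some total assignment contains $\beta$ and falsifies all these clauses. By \eqref{eq:Z} it makes $f_i\wedge C$ true and $f_{i+1}$ false, a contradiction. The remaining assertions follow from Lemma \ref{lem:ew}.
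\end{prf}

\section{Total space}

\subsection{Forcing}

We extend the forcing relation of \cite{GKT} from terms to formulas. Fix an integer $t\ge1$. A formula is \textbf{small} if it has at most $t$ variables, and \textbf{large} otherwise. A \textbf{witness} for $A$ is a partial assignment with domain $\var(A)$ which makes $A$ true. An assignment \textbf{kills} a term if it sets one of its literals to $0$.

\begin{defi}
An assignment $\alpha\in\PP$ \textbf{forces} a small formula $A$ if it admits no witness for $\neg A$. It forces a large $\bigvee X$ if it forces some member of $X$, and a large $\bigwedge X$ if it forces all members of $X$.
\end{defi}

\begin{lem}\label{lem:force}
Let $\alpha\in\PP$.
\begin{enumerate}
\item If $\alpha$ forces $A$, then so does every extension of $\alpha$.
\item If $\alpha$ forces some member of $\dis(A)$, or all members of $\con(A)$, then it forces $A$. For large $A$ both converses hold.
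\item If $A$ is small and $\var(A)\sse\var(\alpha)$, then $\alpha$ forces $A$ iff it makes $A$ true.
\item If $\PP$ is $k$-extendible and $n(\alpha)\le k-t$, then $\alpha$ does not force both $A$ and $\neg A$.
\item Given at most $t$ terms, some extension of $\alpha$ by at most $t$ variables kills or forces each of them.
\end{enumerate}
\end{lem}
\begin{prf}
Parts 1 and 3 are immediate. Part 2 is the definition if $A$ is large. If $A$ is small, a witness for $\neg A$ contains a witness for $\neg B$ for every $B\in\dis(A)$, and for some $B\in\con(A)$.

For Part 4 and small $A$, extend $\alpha$ to $\var(A)$; this gives an admitted witness for $A$ or for $\neg A$. For large $A$ use induction.

For Part 5 take the terms in turn. If the current assignment admits $\pao x0$ for a literal $x$ of the term, add it. Otherwise all literals of the term are forced, and hence the term is.
\end{prf}
By Parts 2 and 3, an assignment which kills $T$ forces $\neg T$, and one which contains a witness for a small $A$ forces $A$. We use these facts and Parts 1 and 2 without further mention.

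\begin{lem}\label{lem:rule}
Let $\PP$ be $k$-extendible, and let $\alpha\in\PP$ with $n(\alpha)\le k-(\rho+1)t$. If $\alpha$ forces the premises of a rule instance, then it does not force the negation of the conclusion.
\end{lem}
\begin{prf}
Write $Q'$ for the instance of a sub-pattern $Q$ of the rule. Extend $\alpha$ to the variables of all small $Q'$, obtaining $\beta$ with $n(\beta)\le k-t$. Define a truth assignment $\tau$ by making a placeholder true iff $\beta$ forces its instance. We claim for all $Q$: if $\beta$ forces $Q'$ then $\tau(Q)=1$, and if $\beta$ forces $\neg Q'$ then $\tau(Q)=0$.

For placeholders this is Lemma \ref{lem:force}(4). Constants and negations are clear. Let $Q=Q_1\vee Q_2$. If $\beta$ forces $Q'$, then it forces $Q_1'$ or $Q_2'$, and if it forces $\neg Q'$, then it forces $\neg Q_1'$ and $\neg Q_2'$. This holds by Lemma \ref{lem:force}(3) for small $Q'$, and by Lemma \ref{lem:force}(2) for large $Q'$. So the claim follows by induction. Conjunctions are dual.

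If the lemma failed, $\tau$ would make the premises of the rule true and its conclusion false.
\end{prf}

\begin{defi}
A list with colours \textbf{decides} a set $M$ of formulas if every $\alpha$ settling it with label $b$ has an extension by at most $t$ variables which forces all $A\in M$ in case $b=1$, and forces $\neg A$ for some $A\in M$ in case $b=0$.
\end{defi}

\begin{lem}\label{lem:master}
Let $\PP$ be $k$-extendible for $F$, and let $M_1,\dots,M_p$ be a Frege refutation of $F$. If all $M_i$ are decided by lists with the same widths and colours, of weight $W$, then $k<W+(\rho+3)t$.
\end{lem}
\begin{prf}
Assume $k\ge W+(\rho+3)t$. After adding empty layers of width $0$, both colours occur. Replace the lists for $M_1$ and $M_p$ by lists whose only entry is $\epa$, with label $1$ and $0$ respectively. These decide $M_1$ and $M_p$.

Take $\alpha$ and $i$ from Lemma \ref{lem:interval}. Extending twice, we get $\beta$ with $n(\beta)\le W+2t\le k-(\rho+1)t$, which forces all lines of $M_i$ and forces $\neg A$ for some $A\in M_{i+1}$. By Lemma \ref{lem:force}(4) we have $A\notin M_i$, and by Lemma \ref{lem:rule} the line $A$ is not inferred from $M_i$. So $A\in F$. But then $\beta\cup\pao x1\in\PP$ for some $x\in A$. This assignment forces $A$ and $\neg A$, contradicting Lemma \ref{lem:force}(4).
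\end{prf}

All our lists for a set $M$ begin with the \textbf{guard layer} of $M$. It has width $t$ and colour $0$, and consists of the witnesses for $\neg A$ with $A\in M$ small. An assignment settling the list in this layer forces some such $\neg A$. An assignment settling it in a later layer forces all small members of $M$. So only the large members remain to be treated, and there are few of them. This corresponds to the treatment of narrow clauses in \cite{Bo,GKT}.

\subsection{Depth two}

A DNF can be forced by satisfying a short term, or because its long terms can not all be killed. Both events are described by few variables.

\begin{thm}\label{thm:two}
If $\ew(F)\ge9(\rho+5)m^3$ for an integer $m\ge1$, then $\tot_2(F)>9m^4$. Hence $\tot_2(F)=\Omega(\whd(F)^{4/3})$.
\end{thm}
\begin{prf}
Put $t:=9m^3$, $y:=3m^2$ and $S:=mt=y^2$, and let $\PP$ be $(\rho+5)t$-extendible. By Lemma \ref{lem:master} it suffices to decide all sets $M$ of formulas of depth at most $2$ with $\ell(M)\le S$, by lists with fixed widths and colours and of weight $2t$.

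A list deciding $\bigcup_{A\in M}\con(A)$ also decides $M$. So we may assume that for every $D\in M$ the set $\dis(D)$ consists of terms. Let $\mc D$ be the set of large members of $M$; then $|\mc D|\le m-1$. For $D\in\mc D$ call $T\in\dis(D)$ a \emph{long} term of $D$ if $\ell(T)>\ell(D)/y$, and a \emph{short} term of $D$ otherwise. Each $D$ has fewer than $y$ long terms. Short terms have size at most $S/y=y\le t$, so they are small.

For $Z\sse\mc D$, a \emph{$Z$-assignment} is a partial assignment which is a union of witnesses, one for a short term of each $D\in Z$. It has at most $\sum_{D\in Z}\ell(D)/y\le y$ variables. After the guard layer we put, for $z=m-1,\dots,0$ in this order, two layers:
\begin{itemize}
\item First $N_z$, of colour $0$ and width $2y$. Its entries are the partial assignments $\chi\cup\kappa$, where $\chi$ is a $Z$-assignment with $|Z|=z$, and $\kappa$ has at most $y$ variables and kills all long terms of one $D\in\mc D\setminus Z$.
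\item Then $Y_z$, of colour $1$ and width $y$. Its entries are the $Z$-assignments with $|Z|=z$.
\end{itemize}
We have $\epa\in Y_0$, and the weight is $t+3ym=2t$.

Suppose $\alpha$ settles the list in $N_z$, with $Z$ and $D$ as above. Then $z+1\le m-1$, and $\alpha$ admits no entry of $Y_{z+1}$. So it admits no witness for a short term of $D$. As it also kills the long terms of $D$, it forces $\neg D$.

Suppose $\alpha$ settles the list in $Y_z$, at a $Z$-assignment. It forces the small members of $M$ and the members of $Z$. There are at most $my\le t$ long terms altogether; let $\beta$ be the extension given for them by Lemma \ref{lem:force}(5). Consider $D\in\mc D\setminus Z$. If $\beta$ killed all long terms of $D$, it would contain an entry of $N_z$, which $\alpha$ would then admit. So $\beta$ forces a long term of $D$, and hence $D$. Thus the list decides $M$.

The last assertion follows with Lemma \ref{lem:ew}.
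\end{prf}

\subsection{Evaluating formulas of bounded depth}

For the induction on depth we need the values of several formulas at once.

\begin{defi}
Let $\mc G$ be a finite set of formulas. A list whose labels are maps $\eta:\mc G\to\{0,1\}$ \textbf{evaluates} $\mc G$ if every $\alpha$ settling it with label $\eta$ has an extension by at most $t$ variables which forces $G$ whenever $\eta(G)=1$, and $\neg G$ whenever $\eta(G)=0$.
\end{defi}

\begin{defi}\label{def:a}
For integers $m\ge2$ let $a_2(m):=3m$. Given the function $a_d$ and $m\ge2$, put
\[
  K_m:=3m^3,\qquad K_{z-1}:=3m^3\cdot a_d(K_z)\quad(z=m,\dots,0),\qquad a_{d+1}(m):=K_{-1}.
\]
Let $\lambda_d(x)$ be the largest $m\ge2$ with $a_d(m)^5\le x$, and $1$ if there is none.
\end{defi}
Remarks:
\begin{enumerate}
\item By induction $a_d$ is increasing and $a_d(m)\ge m$. So $m\le K_m\le\dots\le K_{-1}$, and every $\lambda_d$ is well-defined and tends to infinity.
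\item For $d\ge3$ we have $a_d(m+1)\ge2a_d(m)$, because of the additional iteration. So a constant factor in $x$ changes $\lambda_d(x)$ only by an additive constant.
\item We have $a_3(m)=3m^3(9m^3)^{m+1}$, whence $\lambda_3(x)=\Theta(\log x/\log\log x)$. The value $a_4(m)$ lies between two towers of twos of height $\Theta(m)$, whence $\lambda_4(x)=\Theta(\log^*x)$.
\end{enumerate}

\begin{lem}\label{lem:eval}
Let $d,m\ge2$, $S\ge a_d(m)^5$ and $t\ge S/m$. There is a sequence of at most $a_d(m)$ widths with sum at most $S/m$, depending only on $d,m,S$, with the following property. Every set $\mc G$ of at most $m$ formulas of depth at most $d$ with $\ell(\mc G)\le S$ is evaluated by a list with these widths.
\end{lem}
\begin{prf}
We use induction on $d$, for all $m$ at once. Replacing a formula by its negation only changes the labels, so we assume that no member of $\mc G$ is a conjunction.

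\smallskip\emph{Depth $2$.} Let $u:=\lceil\sqrt{S/m}\rceil$, and call a term long if its size exceeds $u$, and short otherwise. Each $G\in\mc G$ has two \emph{tests}, $G^+$ and $G^-$. A \emph{certificate} for $G^+$ is a witness for a short term in $\dis(G)$. A certificate for $G^-$ is a minimal assignment killing all long terms in $\dis(G)$; it has at most $\ell(G)/u$ variables.

There is one layer for each $z=2m,\dots,0$, in this order. For every set $Z$ of $z$ tests it contains all partial assignments which are unions of certificates, one for each test in $Z$. The label is given by
\[
  \eta(G)=0\iff G^-\in Z\text{ and }G^+\notin Z.
\]
Each layer has width $mu+S/u\le3\sqrt{mS}$. There are at most $3m$ layers, so the weight is at most $9m\sqrt{mS}\le S/m$, using $S\ge81m^5$. In particular $u\le t$ and $S/u\le t$. So short terms are small, and there are at most $t$ long terms.

Let $\alpha$ settle the list at an entry made from $Z$. It admits no certificate for a test outside $Z$, since that would give an admitted entry of the preceding layer. Let $\beta$ be the extension given by Lemma \ref{lem:force}(5) for all long terms.
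\begin{itemize}
\item If $G^+\in Z$, then $\alpha$ forces a short term of $G$, and hence $G$.
\item If $G^-\notin Z$, then $\beta$ does not kill all long terms of $G$. So it forces one of them, and hence $G$.
\item If $G^-\in Z$ and $G^+\notin Z$, then $\alpha$ kills the long terms of $G$ and admits no witness for a short one. So it forces $\neg G$.
\end{itemize}

\emph{From $d$ to $d+1$.} Take the numbers $K_z$ from Definition \ref{def:a}, and call the members of $\dis(G)$ the \emph{children} of $G$. For $0\le z\le m$ let $\mc H_z$ be the set of those children of members of $\mc G$ whose size exceeds $S/K_z$. It consists of at most $K_z$ formulas of depth at most $d$, and $\ell(\mc H_z)\le S$. Moreover $S\ge K_{-1}^5\ge a_d(K_z)^5$ and $t\ge S/K_z$. By induction $\mc H_z$ is evaluated by a list $\mc L_z$ with at most $a_d(K_z)$ layers and weight at most $S/K_z$, whose widths do not depend on $\mc G$.

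The list for $\mc G$ consists of \emph{phases} $z=m,\dots,0$, in this order. Phase $z$ has one layer for each layer of $\mc L_z$, in the same order. Its entries are the partial assignments $\chi\cup\psi$, where
\begin{itemize}
\item for some $Z\sse\mc G$ with $|Z|=z$, the assignment $\chi$ is a union of witnesses, one for a child of size at most $S/K_{z-1}$ of each $G\in Z$;
\item $\psi$ is an entry of the corresponding layer of $\mc L_z$, say with label $\eta'$.
\end{itemize}
The label has $\eta(G)=1$ iff $G\in Z$, or $\eta'(B)=1$ for some child $B\in\mc H_z$ of $G$. Phase $0$ contains $\epa$.

In phase $z$ each width of $\mc L_z$ is increased by $mS/K_{z-1}$. So the phase has weight at most
\[
  \frac S{K_z}+a_d(K_z)\cdot\frac{mS}{K_{z-1}}\le\frac S{3m^3}+\frac S{3m^2}=\frac{(m+1)S}{3m^3}.
\]
Since $(m+1)^2\le3m^2$, the $m+1$ phases together have weight at most $S/m$. The number of layers is at most $(m+1)a_d(K_0)\le a_{d+1}(m)$.

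Now let $\alpha$ settle the list at such an entry $\chi\cup\psi$ of phase $z$. We make two observations.
\begin{enumerate}
\item[(a)] $\alpha$ settles $\mc L_z$ at $\psi$. For if it admitted an entry $\psi'$ of an earlier layer of $\mc L_z$, it would admit the earlier entry $\chi\cup\psi'$ of phase $z$.
\item[(b)] If $G\in\mc G\setminus Z$ and $B\notin\mc H_z$ is a child of $G$, then $\alpha$ forces $\neg B$. Here $z<m$, and $B$ is small since $\ell(B)\le S/K_z\le t$. Suppose $\alpha$ admitted a witness $\chi'$ for $B$. The children used in $\chi$ have size at most $S/K_{z-1}\le S/K_z$, and $\epa$ is an entry of $\mc L_{z+1}$. So $\chi\cup\chi'$ would be an admitted entry of the earlier phase $z+1$.
\end{enumerate}
By (a), some extension $\beta$ of $\alpha$ by at most $t$ variables forces the members of $\mc H_z$ or their negations, according to $\eta'$. If $\eta(G)=1$, then $\beta$ forces a child of $G$, either through $\chi$ or through $\eta'$. If $\eta(G)=0$, then by (b) it forces the negations of all children of $G$. So the list evaluates $\mc G$.
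\end{prf}

\subsection{Arbitrary depth}

\begin{thm}\label{thm:alld}
Let $d,m\ge2$ and $t\ge a_d(m)^5$ be integers. If $\ew(F)\ge(\rho+6)t$, then $\tot_d(F)>mt$. Hence for every fixed Frege system and every fixed $d\ge3$,
\[
  \tot_d(F)=\Omega\bigl(\whd(F)\cdot\lambda_d(\whd(F))\bigr).
\]
\end{thm}
\begin{prf}
Let $\PP$ be $(\rho+6)t$-extendible and $S:=mt$. Consider a set $M$ of formulas of depth at most $d$ with $\ell(M)\le S$. It has fewer than $m$ large members. By Lemma \ref{lem:eval} the set of these is evaluated by a list of weight at most $t$, whose widths do not depend on $M$.

Split each layer into two consecutive layers of the same width. The first has colour $1$ and receives the entries whose label takes no value $0$. The second has colour $0$ and receives the others. Put the guard layer of $M$ in front. An assignment which settles the new list behind the guard layer settles the old list at the same entry. So the new list decides $M$. Its weight is at most $3t$, and its widths and colours do not depend on $M$.

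If $\tot_d(F)\le S$, then Lemma \ref{lem:master} gives $(\rho+6)t<3t+(\rho+3)t$, which is false.

For the last assertion take $t:=\lfloor(\whd(F)-1)/(\rho+6)\rfloor$ and $m:=\lambda_d(t)$, and use Lemma \ref{lem:ew} and Remark 2 after Definition \ref{def:a}.
\end{prf}

\section{Application: PHP and XOR}

For the pigeonhole clause-sets with $m>k$ pigeons and $k$ holes, \cite[Subsection 8.2]{BK} gives $\whd(\mathrm{PHP}^m_k)=k$ and $k\le\sems(\mathrm{PHP}^m_k)\le k+1$, and asks whether the gap can be closed. Theorem \ref{thm:ss} closes it.

\begin{corol}
$\sems(\mathrm{PHP}^m_k)=k+1$ for $m>k\ge0$.
\end{corol}

Let $T_n$ be an unsatisfiable Tseitin clause-set on a graph with $n$ edges, taken from a family of $3$-regular expanders. It has $n$ variables and $O(n)$ clauses of length $3$, and $\wid(T_n)=\Omega(n)$ by \cite{BW}. So $\ew(T_n)=\Omega(n)$ by Lemma \ref{lem:ew}, and Theorems \ref{thm:two} and \ref{thm:alld} apply.

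\begin{corol}\label{cor:tseitin}
In every fixed Frege system,
\[
  \tot_2(T_n)=\Omega(n^{4/3}),\qquad
  \tot_3(T_n)=\Omega\Bigl(\frac{n\log n}{\log\log n}\Bigr),\qquad
  \tot_4(T_n)=\Omega(n\log^*n),
\]
and $\tot_d(T_n)/\ell(T_n)\to\infty$ for every fixed $d$.
\end{corol}
Remarks:
\begin{enumerate}
\item The restriction on depth is necessary, by the linear upper bound of \cite{ABRW}.
\item Some restriction on inferences is necessary too. With arbitrary semantic steps one could load all of $T_n$ and infer $\bot$, in total space $O(n)$.
\end{enumerate}

\section{Conclusion and outlook}

The inequality between asymmetric width and semantic space now has its exact form, and width forces superlinear total space at every fixed depth. The rate of growth remains open.

\begin{quest}
What is the best exponent in Theorem \ref{thm:two}? By Example \ref{exp:upper} it lies between $4/3$ and $3/2$.
\end{quest}

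\begin{quest}
For $d\ge3$, is there $\varepsilon_d>0$ with $\tot_d(F)=\Omega(\whd(F)^{1+\varepsilon_d})$? If not, does such a bound hold at least for $A_n$ or $T_n$?
\end{quest}

\end{document}
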